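# Optimal Unsupervised Aggregation of Ranked Predictions of a Continuous Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ranked predictions of a binary label can be combined without labeled data. We determine how well this can be done for a continuous response. We consider $M$ conditionally independent regressors with unknown monotone likelihood ratios, and assume neither smoothness nor a parametric form. Predicting each regressor from the others and averaging reproduces the supervised Bayes ensemble up to a mean squared error of order $M^{-2}$. For $N\ge M$ ranked samples and bounded densities, we find the minimax regret against the Bayes ensemble up to a logarithmic factor. It is $\min\{M^{-1},N^{-2/3}\}+M^{-2}$ without labels and $\min\{M^{-1},N^{-2/3}\}$ with labels. Thus labels do not improve the rate until $N$ is about $M^3$. Weighted averages of ranks remain at order $M^{-1}$ however large $N$ is.

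## 1. Introduction

The best way to combine predictors depends on how each of them errs. With labeled data those errors can be measured. In prediction challenges, and when trained models are moved to a new population, often only the predictions are available. It is then natural to ask how close one can come to the ensemble that would be chosen with full knowledge of the errors.

For classification, this question goes back to Dawid and Skene (1979). Parisi et al. (2014) estimated the accuracies of conditionally independent classifiers from their covariance matrix, and Gao et al. (2016) found the exact error exponent of the optimal ensemble. Ahsen, Vogel and Stolovitzky (2018) introduced SUMMA, which uses ranks and so can combine methods whose scores have unrelated scales. Their ensemble is a weighted average of ranks, derived from a maximum entropy approximation. They closed by asking for a corresponding theory for regression.

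A continuous response removes the structure on which SUMMA rests. The off-diagonal covariances need not have rank one, and a regressor may be informative in one part of the range and useless in another. Earlier methods therefore restrict the problem. Donmez et al. (2010) assume a parametric error model and a known response distribution. Dror et al. (2017) study linear ensembles with uncorrelated errors and known first two moments of the response.

Related questions arise in test theory and empirical Bayes. Douglas (2001), He (2023), and Cui and Xu (2026) study identifiability as the number of test items grows. Li and Yang (2026) bound the unidentified part of a Bayes rule in a recalibration problem with binary responses. Closest to our population result is the work of Ignatiadis et al. (2023), who build on Johns (1957). They regress one replicate on the others and average over the held-out replicate. The linear form of this idea appears in Guttman (1953). Replicates are identically distributed, whereas each of our regressors has its own unknown law.

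In this manuscript we develop a theory for ranked regression. We show that: i) a label-free formula is within $C/M$ of the supervised Bayes ensemble in root mean square, for an absolute constant $C$ (Theorem 5); ii) fitting the law of the predictions suffices to recover that ensemble, even when the individual error laws cannot be recovered (Theorem 6); and iii) the resulting method is minimax optimal up to a logarithmic factor (Theorems 9–11). Up to such factors, the minimax regrets are as follows.

| Sample size | Without labels | With labels |
|---|---|---|
| $M\le N\le M^{3/2}$ | $M^{-1}$ | $M^{-1}$ |
| $M^{3/2}\le N\le M^{3}$ | $N^{-2/3}$ | $N^{-2/3}$ |
| $N\ge M^3$ | $M^{-2}$ | $N^{-2/3}$ |

In the middle range the rate does not depend on $M$, although $M$ bivariate densities are unknown.

## 2. Theory

### 2.1 Problem Setup

Consider $N$ independent, identically distributed samples, each with an unknown real response and $M\ge2$ continuously distributed scores. Let $U$ be the population quantile of the response, with ties broken at random. Let $R_i$ be the population quantile of the $i$th score. All of these variables are uniform on $(0,1)$. We observe only the rank $r_{ik}$ of $R_{ik}$ among $R_{i1},\dots,R_{iN}$. Larger ranks indicate larger responses.

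**Definition 1.** A *monotone model* is a law of $(U,X_1,\dots,X_M)$ on $(0,1)^{M+1}$ in which $U$ is uniform and the $X_i$ are conditionally independent given $U$, with positive densities satisfying
$$f_i(x|u)\,f_i(x'|u')\ge f_i(x'|u)\,f_i(x|u')\qquad(x<x',\ u<u').\tag{1}$$
For fixed $\Lambda\ge2$, the class $\mathcal P_\Lambda$ consists of the monotone models with $\Lambda^{-1}\le f_i\le\Lambda$ and $\int_0^1 f_i(x|u)\,du=1$ for all $i,x$. For these models we write $R_i,c_i$ in place of $X_i,f_i$.

Condition (1) says that each regressor separates any two values of the response with a concave ROC curve. It holds, for example, when a score is a nondecreasing function of the response plus noise with a positive log-concave density.

For probability densities we put $d^2(p,q)=\int(\sqrt p-\sqrt q)^2$. Total variation is at most $d$, and $d^2$ is subadditive over products. Since $p\le2q+2(\sqrt p-\sqrt q)^2$, every bounded $F\ge0$ satisfies
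$$\int Fp\le2\int Fq+2\|F\|_\infty\, d^2(p,q).\tag{2}$$
We write $a\lesssim b$ when $a\le Cb$ with $C$ depending only on $\Lambda$. In Sections 2.3, 2.4 and 4 the constants are absolute.

### 2.2 Performance Metric

Ranks do not specify a scale for the response, so one must be chosen. We use the expected consensus rank, known in test theory as the true score:
$$m_i(u)=E[X_i\mid U=u],\qquad \theta(u)=\frac1M\sum_{i=1}^Mm_i(u).$$
By (1), $\theta$ is nondecreasing. The *Bayes ensemble* is
$$h^*(x)=E[\theta(U)\mid X=x].$$
It minimizes squared error. Sorting by $h^*$ is also optimal when reversing two samples costs $|\theta(U)-\theta(U')|$. For a binary response with at least one informative classifier, $h^*$ is an increasing affine function of the posterior class probability. Section 5.2 shows that $\theta(U)$ cannot be replaced by $U$ in our results.

By symmetry it suffices to consider the last sample, whose vector of quantiles we denote by $R$.

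**Definition 2.** The *regret* of an estimate $\hat\theta$ is
$$E\big(\hat\theta-\theta(U_N)\big)^2-E\big(h^*(R)-\theta(U_N)\big)^2=E\big(\hat\theta-h^*(R)\big)^2.$$
Let $\mathcal R(N,M)$ be the minimax regret over $\mathcal P_\Lambda$ for estimates that use only the ranks $(r_{ik})$. Let $\mathcal R_{\rm lab}(N,M)$ be the same quantity when $U_1,\dots,U_{N-1}$ are also given.

The average of the normalized ranks $r_{iN}/(N+1)$, called the wisdom of crowds (WOC) ensemble, has squared error $\lesssim M^{-1}+N^{-1}$. Hence
$$\mathcal R_{\rm lab}(N,M)\le\mathcal R(N,M)\lesssim M^{-1}\qquad(N\ge M).\tag{3}$$
The Bayes risk is itself at most $1/(4M)$. Our aim is therefore a regret much smaller than $1/M$.

### 2.3 Conditionally Independent Regressors

In a monotone model, define
$$A_i(u,w)=\int\sqrt{f_i(x|u)f_i(x|w)}\,dx,\qquad H_i=1-A_i,\qquad H=\sum_iH_i .$$
Then $\sqrt H$ is a pseudometric, and $|m_i(u)-m_i(w)|\le\sqrt{2H_i(u,w)}$.

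For $u<v<w$, the function $\sqrt{f_i(\cdot|u)/f_i(\cdot|v)}$ is nonincreasing and $\sqrt{f_i(\cdot|w)/f_i(\cdot|v)}$ is nondecreasing. Their covariance under $f_i(\cdot|v)$ is therefore nonpositive, which gives
$$A_i(u,w)\le A_i(u,v)A_i(v,w).\tag{4}$$
In particular, $H_i(u,w)$ grows with the interval $[u,w]$.

Write $X_{-j}$ for $X$ without its $j$th coordinate. Given $(U,X)$, draw $U^{(j)}$ from the posterior law of $U$ given $X_{-j}$. The next lemma shows that $U^{(j)}$ stays near $U$ in the geometry of $H$.

**Lemma 3.** *There is a partition of $(0,1)$ into consecutive intervals $I_a$, indexed by an interval of integers, with the following property. Let $H_{i,ab}$ be the supremum of $H_i(u,w)$ over $u,w$ in the convex hull of $I_a\cup I_b$, and let $H_{ab}=\sum_iH_{i,ab}$. Then, for all $a,b,j$,*
$$P\big(U\in I_a,\ U^{(j)}\in I_b\big)\lesssim(|I_a|+|I_b|)\,e^{-(|a-b|+H_{ab})/4}.$$

*Proof.* Put $B_j=-\sum_{i\ne j}\log A_i$. This function is finite, is at least $H-1$, and is superadditive over adjacent intervals by (4).

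Take a maximal set of points with pairwise $H\ge2$. Superadditivity shows that it has finitely many points in every compact subinterval, so we can list it in increasing order as $(u_a)$. The sets $O_a=\{u:H(u,u_a)<2\}$ are intervals. They cover $(0,1)$, and each contains exactly one of the chosen points. Set $I_a=O_a\setminus O_{a-1}$, with a missing set read as empty. Each $I_a$ contains $u_a$ and has $\sqrt H$-diameter at most $2\sqrt2$.

By monotonicity of the $H_i$, the number $H_{ab}$ is also the supremum of $H$ over the hull. So $H_{aa}\le8$, which settles the case $a=b$.

The pair $(U,U^{(j)})$ is exchangeable, so assume $a<b$, and take $u\in I_a$, $w\in I_b$. Superadditivity gives $B_j(u,w)\ge b-a-2$. The triangle inequality gives $H_{ab}\le2H(u,w)+64$. Averaging the two resulting bounds,
$$B_j(u,w)\ge\tfrac12(b-a)+\tfrac14H_{ab}-18 .$$

Let $\mathcal A$ be the event $\prod_{i\ne j}f_i(X_i|w)/f_i(X_i|u)\ge1$. Each factor is nondecreasing in $X_i$, and $X_i$ is stochastically increasing in $U$. Markov's inequality, applied to the square root of the product, gives $P(\mathcal A\mid U=u')\le e^{-B_j(u,w)}$ for $u'\le u$. Likewise $P(\mathcal A^c\mid U=w')\le e^{-B_j(u,w)}$ for $w'\ge w$. Since $(U^{(j)},X_{-j})$ has the law of $(U,X_{-j})$,
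$$P\big(U\in I_a,\ U\le u,\ U^{(j)}\in I_b,\ U^{(j)}\ge w\big)\le(|I_a|+|I_b|)e^{-B_j(u,w)} .$$
Letting $u\uparrow\sup I_a$ and $w\downarrow\inf I_b$ completes the proof. ∎

We also need to control a likelihood ratio over a whole interval at once.

**Lemma 4.** *For each $i$ and each interval $I$ there is a measurable $\omega_i(x,u)\in[0,1]$ such that*
$$\Big(1-\frac{f_i(x|w)}{f_i(x|u)}\Big)_+\le\omega_i(x,u)\quad(w\in I),\qquad E[\omega_i(X_i,u)^2\mid U=u]\le72\sup_{w\in I}H_i(u,w).$$

*Proof.* Put $\rho_w=f_i(\cdot|w)/f_i(\cdot|u)$ and let $Z\sim f_i(\cdot|u)$, so that $E\rho_w(Z)=1$. Suppose $w$ lies between $u$ and $v$. By (1),
$$\rho_w(z)/\rho_w(x)\le\max\{1,\rho_v(z)/\rho_v(x)\}\qquad\text{for all }x,z.$$
With $t=E(\rho_v(Z)-\rho_v(x))_+$, taking expectations gives $\rho_w(x)\ge\rho_v(x)/(\rho_v(x)+t)$. The denominator is at least $1$. Therefore
$$(1-\rho_w(x))_+\le t\le E(\rho_v(Z)-1)_++(1-\rho_v(x))_+=:e_v(x).$$
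The first term is a total variation distance, so it is at most $\sqrt{2H_i(u,v)}$. Since $(1-\rho)_+\le2|1-\sqrt\rho|$, the second has mean square at most $8H_i(u,v)$. Thus $Ee_v(Z)^2\le18H_i(u,v)$.

Choose intervals $[v_n,v_n']$ increasing to $I$, and set $\omega_i=\min\{1,\liminf_n(e_{v_n}+e_{v_n'})\}$. Fatou's lemma gives the claim. ∎

### 2.4 The Cross-Prediction Ensemble

Define the *cross-prediction ensemble* by
$$h^{\rm cp}(X)=\frac1M\sum_{i=1}^ME[X_i\mid X_{-i}].$$
It depends only on the joint law of the predictions.

**Theorem 5.** *There is an absolute constant $C$ such that every monotone model satisfies*
$$E\big(h^{\rm cp}(X)-h^*(X)\big)^2\le C/M^2 .$$

*Proof.* Conditional independence gives $E[X_i\mid X_{-i}]=E[m_i(U)\mid X_{-i}]$. Hence
$$M(h^*-h^{\rm cp})=\sum_iE\big[m_i(U)-m_i(U^{(i)})\mid X\big].$$
Let $\pi_i$ be the posterior density given $X_{-i}$. Given $X$, the pair $(U,U^{(i)})$ has density proportional to $\pi_i(u)\pi_i(w)f_i(X_i|u)$. The part obtained by replacing the last factor with $\min\{f_i(X_i|u),f_i(X_i|w)\}$ is symmetric in $(u,w)$, so it contributes zero to the $i$th term. By Jensen's inequality it suffices to show that $E(\sum_i\xi_i)^2\lesssim1$, where
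$$\xi_i=|m_i(U)-m_i(U^{(i)})|\,\Big(1-\frac{f_i(X_i|U^{(i)})}{f_i(X_i|U)}\Big)_+ .$$

Use the partition of Lemma 3, and fix $a,b$. Let $\omega_i$ be given by Lemma 4 for $I=I_b$. Set
$$\Xi_{ab}=1_{\{U\in I_a\}}\sum_i\xi_i1_{\{U^{(i)}\in I_b\}},$$
$$\Gamma=1_{\{U\in I_a\}}\sum_iH_{i,ab}1_{\{U^{(i)}\in I_b\}},\qquad \Omega=1_{\{U\in I_a\}}\sum_i\omega_i(X_i,U)^2 .$$
The Cauchy–Schwarz inequality gives $\Xi_{ab}^2\le2\Gamma\Omega$. Since $\Gamma\le H_{ab}$, Lemma 3 gives
$$E\Gamma^2\lesssim H_{ab}^2(|I_a|+|I_b|)e^{-(|a-b|+H_{ab})/4}.$$
Given $U$, the terms of $\Omega$ are independent and lie in $[0,1]$. Lemma 4 therefore gives $E\Omega^2\lesssim|I_a|(1+H_{ab})^2$. It follows that
$$E\,\Xi_{ab}^2\le2\sqrt{E\Gamma^2\,E\Omega^2}\lesssim(|I_a|+|I_b|)e^{-|a-b|/8}.$$

For a fixed integer $k$, the variables $\Xi_{a,a+k}$ have disjoint supports, so $E(\sum_a\Xi_{a,a+k})^2\lesssim e^{-|k|/8}$. Since $\sum_i\xi_i=\sum_k\sum_a\Xi_{a,a+k}$, Minkowski's inequality completes the proof. ∎

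Theorem 5 requires neither bounded densities nor uniform margins. It therefore also applies to raw scores in $(0,1)$. If their average is unbiased for the response, then $\theta(U)$ is the response itself.

### 2.5 Stability of the Bayes Ensemble

In practice the law of the predictions must be estimated. We now bound the effect of that error. Bounding empirical Bayes regret by a Hellinger distance is the strategy of Jiang and Zhang (2009), who use Tweedie's formula for known Gaussian noise. Here Theorem 5 takes the place of that formula.

Write $\|F\|_{P,\tau}^2=E_P\min\{F^2,\tau^2\}$. This truncated norm satisfies the triangle inequality. A *$J$-step model* is a monotone model whose kernels take values in $[\Lambda^{-2},\Lambda^2]$ and are constant in $u$ on each of $J$ equal intervals, called *levels*.

**Theorem 6.** *Let $P,Q$ be $J$-step models, and let $p,q$ be their densities for $X$ alone. For every $\tau>0$,*
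$$\|h^*_P-h^*_Q\|_{P,\tau}^2\lesssim\Big(\tau^2+\frac{\log^3(JM)}M\Big)d^2(p,q)+\frac1{M^2}.$$

*Proof.* Let $\nu=(p+q)/2$ and $g=(p-q)/(p+q)$. Then $\|g\|_\nu^2\le d^2(p,q)$, where $\|\cdot\|_\nu$ is the $L^2(\nu)$ norm. Put $g_i=E_\nu[g\mid X_{-i}]$.

**Claim 1.** $\displaystyle\|h_P^*-h_Q^*\|_{P,\tau}^2\lesssim\tau^2\|g\|_\nu^2+M^{-2}+M^{-1}\sum_i\|g-g_i\|_\nu^2.$

The event $|g|>1/2$ has $P$-probability at most $8\|g\|_\nu^2$. On its complement, $p\le3q$ and $p\le2\nu$. There, Theorem 5 lets us replace both Bayes ensembles by their cross-prediction ensembles at a cost $\lesssim M^{-2}$.

Since $p=\nu(1+g)$ and $q=\nu(1-g)$,
$$E_P[X_i\mid X_{-i}]-E_Q[X_i\mid X_{-i}]=\frac{2\operatorname{Cov}_\nu(X_i,g\mid X_{-i})}{1-g_i^2}.$$
If $|g_i|\le3/4$, this is at most $5\operatorname{Var}_\nu(g\mid X_{-i})^{1/2}$ in absolute value. If $|g_i|>3/4$ and $|g|\le1/2$, it is at most $1\le4|g-g_i|$. Averaging over $i$ and applying Cauchy–Schwarz proves Claim 1.

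**Claim 2.** $\displaystyle\sum_i\|g-g_i\|_\nu^2\lesssim\log^3(JM)\,\|g\|_\nu^2+M^{-1}.$

The law $\nu$ is the uniform mixture of $2J$ product densities $f_a=\prod_if_i(\cdot|a)$, one for each level of each model. Let $\zeta_a=1$ for levels of $P$ and $\zeta_a=-1$ for levels of $Q$. Then $g$ is the posterior mean of $\zeta$. We show that, under a typical $f_a$, the function $g$ is almost a sum of functions of few coordinates.

*Localization.* Define $H(a,b)$ as in Section 2.3, now for any two of the $2J$ levels. Let $L=\log(2JM^2)$ and $W_a=\{b:H(a,b)\le L\}$. Since $2J\nu\ge\sqrt{f_af_b}$, the probability that the true level is $a$ and a posterior draw is $b$ equals
$$\frac1{(2J)^2}\int\frac{f_af_b}\nu\le\frac{e^{-H(a,b)}}{2J}.$$
Thus $b\notin W_a$ with probability at most $M^{-2}$. Let $g^a$ be the mean of $\zeta$ under the posterior conditioned on $W_a$. Then $|g-g^a|$ is at most twice the posterior mass outside $W_a$, so
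$$\frac1{2J}\sum_a\|g-g^a\|_{f_a}^2\le4M^{-2}.\tag{5}$$

*Mixed differences.* Fix $a$, and put $\ell_{ib}=\log\big(f_i(\cdot|b)/f_i(\cdot|a)\big)$. Then
$$g^a(x)=\Phi\Big(\big(\textstyle\sum_i\ell_{ib}(x_i)\big)_{b\in W_a}\Big),\qquad\Phi(z)=\frac{\sum_b\zeta_be^{z_b}}{\sum_be^{z_b}} .$$
When all $|\operatorname{Im}z_b|\le1$, the function $\Phi$ is holomorphic and $|\Phi|\le1/\cos1<2$. Apply Cauchy's estimate to $\Phi(z+\sum_{j\le k}t_jv_j)$ with radii $1/(k\|v_j\|_\infty)$. At real $z$ it gives
$$|D^k\Phi(z)[v_1,\dots,v_k]|\le2k^k\prod_j\|v_j\|_\infty .$$

Let $X,X'$ be independent with density $f_a$, and put
$$\eta_i=\max_{b\in W_a}|\ell_{ib}(X_i)-\ell_{ib}(X_i')| .$$
By (1), the difference inside the absolute value is monotone in $b$ along each of the two models. The maximum is therefore attained at the first or last member of $W_a$ in one of the models. These are at most four fixed levels. Boundedness of the kernels gives $E\ell_{ib}(X_i)^2\lesssim H_i(a,b)$. Hence $\sum_iE\eta_i^2\le V$ for some $V\lesssim L$ that does not depend on $a$.

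Let $E_i$ integrate out coordinate $i$ under $f_a$, and put $\nabla_S=\prod_{i\in S}(1-E_i)$. The function $\nabla_Sg^a$ is the expectation over $X'$ of a mixed difference of $\Phi$. The $\eta_i$ are independent, so
$$\sum_{|S|=k}\|\nabla_Sg^a\|_{f_a}^2\le4k^{2k}\sum_{|S|=k}\prod_{i\in S}E\eta_i^2\le\frac{4(k^2V)^k}{k!}.\tag{6}$$

*Degree.* Under a product measure, every square integrable $F$ has an orthogonal decomposition $F=\sum_TF_T$ over subsets $T$ of the coordinates, with $\nabla_SF=\sum_{T\supseteq S}F_T$ (Efron and Stein, 1981). The left side of (6) is thus $\sum_T\binom{|T|}k\|g^a_T\|_{f_a}^2$.

Take $k=\lceil2\log M\rceil$ and $D=k+ek^2V\lesssim\log^3(JM)$. For $|T|>D$ we have $\binom{|T|}k\ge(ek^2V)^k/k!$. Therefore
$$\sum_{|T|>D}\|g^a_T\|_{f_a}^2\le4e^{-k}\le4M^{-2}.$$
It follows that
$$\sum_i\|(1-E_i)g\|_{f_a}^2=\sum_T|T|\,\|g_T\|_{f_a}^2\le D\|g\|_{f_a}^2+M\big(8M^{-2}+2\|g-g^a\|_{f_a}^2\big).$$

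Finally, the conditional density of $X_i$ given $X_{-i}$ under $\nu$ is at most $\Lambda^4f_i(\cdot|a)$. So $\operatorname{Var}_\nu(g\mid X_{-i})\le\Lambda^4\operatorname{Var}_{f_a}(g\mid X_{-i})$ pointwise. Averaging over $a$ and using (5) proves Claim 2, and with it the theorem. ∎

When the joint laws of $(U,X)$ are close, a simpler comparison is available, with no term $M^{-2}$.

**Lemma 7.** *Let $P,Q$ be laws of $(U,X)$ with positive densities and $U$ uniform. Let $\vartheta(U),\vartheta'(U),S(X)$ take values in $[0,1]$. If $P(|\vartheta-S|>\tau)\le\delta$ and $Q(|\vartheta'-S|>\tau)\le\delta$, then*
$$\big\|E_P[\vartheta\mid X]-E_Q[\vartheta'\mid X]\big\|_{P,\tau}^2\lesssim\tau^2d^2(P,Q)+\|\vartheta-\vartheta'\|_2^2+\delta .$$

*Proof.* Let $W,W'$ be $\vartheta-S$ and $\vartheta'-S$, clipped to $[-\tau,\tau]$. The difference to be bounded is
$$E_P[\vartheta-S-W\mid X]-E_Q[\vartheta'-S-W'\mid X]+E_Q[W-W'\mid X]+\big(E_P[W\mid X]-E_Q[W\mid X]\big).$$
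The first term has mean square at most $\delta$ under $P$. The next two have mean squares at most $\delta$ and $\|\vartheta-\vartheta'\|_2^2$ under $Q$, and (2) transfers their truncated norms to $P$.

The last term is at most $2\tau\,d(\pi_P,\pi_Q)$ in absolute value, where $\pi_P,\pi_Q$ are the posteriors. The triangle inequality gives $E_Pd^2(\pi_P,\pi_Q)\le2d^2(P,Q)+2d^2(p,q)\le4d^2(P,Q)$. ∎

## 3. Methods for Estimating the Ensemble from Sample Ranks

We select a $J$-step model by pairwise tests and use its Bayes ensemble. Throughout this section,
$$J=\lfloor N/2\rfloor,\qquad n=\lceil N^{1/3}\rceil,\qquad\varepsilon^2=N^{-2/3}\log^{3/2}N,\qquad\tau=C_1\sqrt{(\log N)/M},$$
where $C_1$ is a sufficiently large constant. A *grid interval* has endpoints in $\{0,1/J,\dots,1\}$.

Put $C_0=8\log\Lambda+3$. Let $\mathcal K$ be the set of kernels allowed in a $J$-step model that are also constant in $x$ on each of at most $C_0n$ grid intervals, called *bins*. Different kernels may have different bins.

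We use the entropy bound of Blei, Gao and Li (2007): for $0<\eta<1/2$, the probability distribution functions on $[0,1]^2$ can be covered by $\exp\{C\eta^{-1}\log^{3/2}(1/\eta)\}$ balls of radius $\eta$ in $L^2$. The use of (1) to accelerate bivariate density estimation is studied by Hütter et al. (2020).

**Lemma 8.** *There is a set $\mathcal K_0\subset\mathcal K$ with $\log|\mathcal K_0|\lesssim N\varepsilon^2$ such that every $f\in\mathcal K$ is at $L^2$ distance $\lesssim1/n$ from a member of $\mathcal K_0$ with the same bins.*

*Proof.* There are at most $J^{C_0n}$ choices of bins. Fix one, and take $x_0,u_0$ in the first bin and level. Put
$$a(x)=\log f(x|u_0),\qquad G(x,u)=\log\frac{f(x|u)f(x_0|u_0)}{f(x|u_0)f(x_0|u)} .$$
By (1), $G$ is almost everywhere the distribution function of a measure of mass at most $8\log\Lambda$. Placing any missing mass at $(1,1)$ and rescaling, the cited bound covers these functions at radius $1/n$ with logarithmic cardinality $\lesssim n\log^{3/2}N$. The bounded step functions $a$ have a uniform $1/n$-cover of logarithmic cardinality $\lesssim n\log N$.

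The map from $(a,G)$ to $f=e^{a+G}/\int e^{a+G}dx$ is Lipschitz in $L^2$ on these bounded sets. Choose one kernel of $\mathcal K$ for each pair of balls that contains one. ∎

**Algorithm 1.**

1. Use samples $1,\dots,J-1$ as a reference. For each $i$, their quantiles cut $(0,1)$ into $J$ gaps. Let $T_i$ map the $j$th gap linearly onto $((j-1)/J,j/J]$. For every other sample, the ranks reveal the grid cell of $T(R)=(T_i(R_i))_i$.
2. Let $\mathcal Q$ be the set of models with all $M$ kernels in $\mathcal K_0$. Say that $Q$ *challenges* $Q'$ if the sum of $(q-q')/(q+q')$, evaluated at $T(R)$ over samples $J,\dots,N-1$, is nonnegative.
3. Choose $\hat Q$ to minimize $\operatorname{rad}(Q')=\max\{d(q,q'):Q\text{ challenges }Q'\}$ over $Q'\in\mathcal Q$.
4. For sample $N$, let $\tilde S=M^{-1}\sum_i\lceil JT_i(R_i)\rceil/J$. Return $h^*_{\hat Q}(T(R))$, clipped to $[\tilde S-\tau,\tilde S+\tau]$.

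Every function evaluated here is constant on grid cells, so the algorithm uses only ranks. The selection rule follows Birgé (2006), and the test statistic is that of Suresh (2021).

**Theorem 9.** *For all $N\ge M\ge2$,*
$$\mathcal R(N,M)\lesssim\min\Big\{\frac1M,\frac{\log^{9/2}N}{N^{2/3}}\Big\}+\frac1{M^2},\qquad \mathcal R_{\rm lab}(N,M)\lesssim\min\Big\{\frac1M,\frac{\log^{5/2}N}{N^{2/3}}\Big\}.$$

*Proof.* By (3), we may assume that $N$ is large and prove the bounds with the second entry of each minimum.

**Step 1: the reference sample.** If $B$ is a grid interval of length $k/J<1$, then $|T_i^{-1}B|$ is distributed as the $k$th smallest of $J-1$ uniform variables. For $Z\sim\operatorname{Bin}(m,t)$ we have $P(|\sqrt{Z/m}-\sqrt t|\ge x)\le2e^{-mx^2}$ (Okamoto, 1959). A union bound shows that, with probability at least $1-1/N$,
$$\Big|\sqrt{|T_i^{-1}B|}-\sqrt{|B|}\Big|\lesssim\sqrt{(\log N)/N}\quad\text{for all }i\text{ and all grid intervals }B.\tag{7}$$
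We condition on a reference sample satisfying (7). Every gap then has length $\lesssim(\log N)/N$, and $\sup_r|T_i(r)-r|\lesssim\sqrt{(\log N)/N}$.

**Step 2: an approximating model.** Fix $i$. For $r<r'$, the function $u\mapsto\log c_i(r'|u)-\log c_i(r|u)$ is nondecreasing. It cannot be always positive or always negative, because both margins equal $1$. Its absolute value is therefore bounded by its total increase. That increase is additive over adjacent intervals in $r$. Thus
$$|\log c_i(r'|u)-\log c_i(r|u)|\le\lambda(r')-\lambda(r)$$
for a nondecreasing $\lambda$ whose total increase is at most $4\log\Lambda$. The same argument applies with $r$ and $u$ exchanged.

Choose at most $4n\log\Lambda+1$ points between which $\lambda$ varies by at most $1/n$. Make each gap containing such a point a block, and make each run of remaining gaps a block. Let $\bar c_i$ be the average of $c_i$ over each rectangle formed by a block and a level. Averaging preserves (1) and the bounds. The runs, the exceptional gaps and the levels contribute the three terms in
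$$\|c_i-\bar c_i\|_2^2\lesssim\frac1{n^2}+\frac{n\log N}N+\frac1J\lesssim\varepsilon^2 .$$
Normalize $\bar c_i(T_i^{-1}x\,|\,u)$ in $x$ to obtain $\bar f_i\in\mathcal K$. Let $f_i^\circ\in\mathcal K_0$ approximate it as in Lemma 8. These kernels define a model $Q^\circ\in\mathcal Q$, with consensus function $\theta^\circ$.

Let $\mathcal B$ be any refinement of the bins of $f_i^\circ$ into at most $2C_0n$ grid intervals. Define $c_i^{\mathcal B}(\cdot|u)$ by spreading the mass $\int_Bf_i^\circ(x|u)\,dx$ uniformly over $T_i^{-1}B$, for each $B\in\mathcal B$. We claim that
$$\iint\Big(\sqrt{c_i}-\sqrt{c_i^{\mathcal B}}\Big)^2dr\,du\lesssim\varepsilon^2 .\tag{8}$$
To see this, fix $u$ and let $\bar c_B$ be the value of $\bar c_i$ on $T_i^{-1}B$. By (7), the unit vector $\big(\sqrt{\bar c_B|T_i^{-1}B|}\big)_B$ is at squared distance $\lesssim n(\log N)/N$ from $\big(\sqrt{\bar c_B|B|}\big)_B$. Normalizing the latter at most doubles the distance, and gives the square roots of the cell probabilities of $\bar f_i$. The bounds on $c_i-\bar c_i$ and $\bar f_i-f_i^\circ$ now give (8).

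For any $Q\in\mathcal Q$, consider the cells of the common refinement of the bins of $Q$ and $Q^\circ$. Summing (8) over $i$ gives
$$d^2\big(\text{true law of the cell of }T(R),\ \text{law of the cell under }Q^\circ\big)\lesssim M\varepsilon^2 .\tag{9}$$

Now take $\mathcal B$ to be the bins of $f_i^\circ$ themselves. The posterior given $R$ in the model with kernels $c_i^{\mathcal B}$ equals the posterior given $T(R)$ in $Q^\circ$. The means of $c_i^{\mathcal B}(\cdot|u)$ and $f_i^\circ(\cdot|u)$ differ by at most $\sup_r|T_i(r)-r|$. Together with (8), this gives $\|\theta-\theta^\circ\|_2\lesssim\varepsilon$.

Apply Lemma 7 to the true model and the model with kernels $c_i^{\mathcal B}$. Take $\vartheta=\theta$, $\vartheta'=\theta^\circ$ and $S=M^{-1}\sum_iR_i$. Hoeffding's inequality and $N\ge M$ allow $\delta=1/N$. We obtain
$$\|h^*(R)-h^*_{Q^\circ}(T(R))\|_{P,\tau}^2\lesssim\varepsilon^2\log N .\tag{10}$$

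**Step 3: selection.** For $Q\in\mathcal Q$, put $\psi=(q-q^\circ)/(q+q^\circ)$ and $\gamma=\int\psi^2(q+q^\circ)$. Then $\gamma\ge d^2(q,q^\circ)$ and $\int\psi q^\circ=-\gamma/2$. The function $\psi$ depends only on the cell in (9). Write $d_0^2$ for the left side of (9).

Suppose $\gamma\ge200d_0^2$. By (2), the true second moment of $\psi$ is at most $3\gamma$. By Cauchy–Schwarz, its true mean differs from $-\gamma/2$ by at most $d_0\sqrt{8\gamma}\le\gamma/5$. Bernstein's inequality shows that $Q$ challenges $Q^\circ$ with probability at most $e^{-cN\gamma}$.

Since $\log|\mathcal Q|\lesssim MN\varepsilon^2$, a union bound gives $\operatorname{rad}(Q^\circ)^2\lesssim M\varepsilon^2$ with probability at least $1-1/N$. One of $\hat Q,Q^\circ$ challenges the other, and $\operatorname{rad}(\hat Q)\le\operatorname{rad}(Q^\circ)$. On this event, therefore, $d^2(\hat q,q^\circ)\lesssim M\varepsilon^2$.

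**Step 4: the regret.** Sample $N$ is independent of $\hat Q$. Apply Theorem 6 to $Q^\circ$ and $\hat Q$, and transfer the bound to the true law by (2) and (9). Adding (10) gives
$$\|h^*(R)-h^*_{\hat Q}(T(R))\|_{P,\tau}^2\lesssim\varepsilon^2\log^3N+M^{-2}.$$

We have $h^*-S=E[\theta(U)-S\mid R]$. Hoeffding's lemma and Jensen's inequality give $Ee^{t(h^*-S)}\le e^{t^2/(8M)}$. Also $|S-\tilde S|\lesssim\sqrt{(\log N)/N}$. So $h^*$ lies in the clipping interval with probability at least $1-1/N$. When it does,
$$(\hat\theta-h^*)^2\le4\min\{(h^*_{\hat Q}(T(R))-h^*)^2,\tau^2\}.$$
The exceptional events contribute $\lesssim1/N$. This proves the first bound.

With labels, run the selection separately for each $i$, using the pairs $(T_i(R_i),U)$ and the family $\mathcal K_0$. The argument of Step 3, with (8) in place of (9), gives $d^2(\hat f_i,f_i^\circ)\lesssim\varepsilon^2$ for all $i$ with probability at least $1-1/N$. The joint laws of $(U,X)$ then have $d^2\lesssim M\varepsilon^2$, and the consensus functions are at $L^2$ distance $\lesssim\varepsilon$. Using Lemma 7 in place of Theorem 6 in Step 4 gives regret $\lesssim\varepsilon^2\log N$. ∎

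## 4. Limits of Aggregation with and without Labels

We now show that each term in Theorem 9 is necessary. The first argument uses a random family of perturbations, as in the regret lower bounds of Polyanskiy and Wu (2021). Our perturbations oscillate at the scale $M^{-1/2}$ of the posterior.

**Theorem 10.** *For all $N,M\ge2$,*
$$\mathcal R(N,M)\ge\mathcal R_{\rm lab}(N,M)\gtrsim\min\{M^{-1},N^{-2/3}\}.$$

*Proof.* We also reveal the quantiles $R_{ik}$. Additional samples can then only help, so we may assume that $N\ge M^{3/2}$ and that $N$ exceeds a large constant.

**Step 1: the models.** Fix nonzero smooth functions $\alpha,\beta$, compactly supported in $(0,1)$ and bounded by $1$, with
$$\int\alpha=0,\qquad\int t\,\alpha(t)\,dt\ne0,\qquad\int\beta=\int t\,\beta(t)\,dt=0 .$$
Let $L=\lceil A\sqrt M\rceil$, $K=\lceil N^{1/3}/L\rceil$ and $\delta=\kappa/(LK)$. We will first choose $A$ large and then $\kappa$ small. Note that $N^{1/3}\le LK\lesssim N^{1/3}$.

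Put $c_0(r|u)=1+(u-\frac12)(r-\frac12)$. For independent uniform signs $\sigma_{ijl}$, define
$$c_i^\sigma(r|u)=c_0(r|u)+\delta\sum_{j=0}^{K-1}\sum_{l=0}^{L-1}\sigma_{ijl}\,\alpha(Lu-l)\,\beta(Kr-j).$$
The margins are uniform, and $\theta(u)=\frac12+\frac1{12}(u-\frac12)$ for every $\sigma$. The expression $c\,\partial_u\partial_rc-\partial_uc\,\partial_rc$ equals $1$ for $c_0$ and $1+O(\kappa)$ for $c_i^\sigma$. Hence (1) holds, and all these models belong to $\mathcal P_2$ when $\kappa$ is small.

**Step 2: the training data.** Condition on the training labels and on the indices $\lfloor KR_{ik}\rfloor$, $k<N$. Their joint law does not depend on $\sigma$. By a Chernoff bound, with probability at least $1/2$ every cell $(i,j,l)$ contains at most $4N/(LK)$ observations. We work on this event.

The positions of the $R_{ik}$ within their cells are independent, and those in cell $(i,j,l)$ depend only on $\sigma_{ijl}$. The two possible laws of the data in a cell have $d^2\lesssim\delta^2N/(LK)\le\kappa^2$. Their total variation distance is thus at most $1/2$, so they share a common component of mass $1/2$. The training data can therefore be simulated from an experiment that reveals each sign independently with probability $1/2$.

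Let $\sigma'$ agree with $\sigma$ on the revealed signs and be drawn afresh elsewhere. The pairs $(\sigma_{ijl},\sigma'_{ijl})$ are independent, and each disagrees with probability $1/4$. Writing $p_\sigma$ for the density of $R$, the average regret is at least
$$\frac18\,E\int\big(h_\sigma^*(r)-h^*_{\sigma'}(r)\big)^2\min\{p_\sigma(r),p_{\sigma'}(r)\}\,dr .\tag{11}$$

**Step 3: typical predictions.** In the model with all kernels $c_0$, let $p_0$ be the density of $R$. Let $\pi$ be the posterior density given $R=r$, and let $\bar u$ be its mean. Put $j_i=\lfloor Kr_i\rfloor$ and $\beta_i=\beta(Kr_i-j_i)$. We claim that, on a set of $r$ with $p_0$-probability $\gtrsim1$,
$$\sum_i\beta_i^2\gtrsim M,\qquad\int(u-\bar u)^2\pi\le\frac{C_2}M,\qquad|(\log\pi)'(u)|\lesssim\sqrt M\ \text{ for }|u-\bar u|\le2\sqrt{C_2/M}.$$

The first event has probability bounded below, since $M^{-1}\sum_i\beta_i^2$ lies in $[0,1]$ and has mean $\int\beta^2$. For the others, comparison with the rescaled average of the $R_i$ gives $E(U-\bar u)^2\lesssim1/M$. The score $(\log\pi)'(U)$ is a sum of bounded, conditionally independent, centered terms, and $|(\log\pi)''|\le M$ everywhere. Markov's inequality with large constants, including $C_2\ge1$, proves the claim.

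For such an $r$, the displayed neighborhood of $\bar u$ has posterior mass at least $3/4$, and $\pi$ varies on it by a bounded factor. Hence $\pi(\bar u)\gtrsim\sqrt M$.

**Step 4: sensitivity.** Fix such an $r$, and put
$$Z_\sigma(u)=\prod_i\frac{c_i^\sigma(r_i|u)}{c_0(r_i|u)},\qquad\bar Z_\sigma=\int Z_\sigma\pi,\qquad F_\sigma=\int(u-\bar u)Z_\sigma\pi .$$
Then $p_\sigma=p_0\bar Z_\sigma$ and $h_\sigma^*=\theta(\bar u)+F_\sigma/(12\bar Z_\sigma)$.

For fixed $u$, the factors of $Z_\sigma$ are independent and of the form $1\pm e_i$ with $|e_i|\le2\delta$. Moreover $M\delta^2\le\kappa^2$. Let $F^{(1)}_\sigma$ be the part of $F_\sigma$ that is linear in the signs. Expanding the product and using Cauchy–Schwarz,
$$E(\bar Z_\sigma-1)^2\lesssim\kappa^2,\qquad EF_\sigma^2\lesssim\delta^2,\qquad E(F_\sigma-F_\sigma^{(1)})^2\lesssim\kappa^2\delta^2 .\tag{12}$$

Let $l=\lfloor L\bar u\rfloor$. The coefficient of $\sigma_{ij_il}$ in $F^{(1)}_\sigma$ is
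$$\delta\beta_i\int(u-\bar u)\,\alpha(Lu-l)\frac{\pi(u)}{c_0(r_i|u)}\,du=\frac{\delta\beta_i\,\pi(\bar u)}{L^2c_0(r_i|\bar u)}\Big(\int t\,\alpha(t)\,dt+O(1/A)\Big),$$
because $\pi/c_0$ varies by a factor $1+O(1/A)$ on this interval. Fix $A$ so that the error is less than half the main term. The coefficient is then $\gtrsim\delta|\beta_i|/\sqrt M$ in absolute value, so the squared coefficients sum to $\gtrsim\delta^2$.

The difference $F_\sigma^{(1)}-F_{\sigma'}^{(1)}$ is a sum of independent symmetric variables of bounded kurtosis. By the Paley–Zygmund inequality, its absolute value is $\gtrsim\delta$ with probability $\gtrsim1$. These constants do not depend on $\kappa$.

By (12) and Markov's inequality, on at least half of that event we also have $\bar Z=1+O(\kappa)$ and $F/\bar Z=F^{(1)}+O(\kappa\delta)$ for both $\sigma$ and $\sigma'$. For small $\kappa$, this gives $|h^*_\sigma-h^*_{\sigma'}|\gtrsim\delta$ and $\min\{p_\sigma,p_{\sigma'}\}\ge p_0/2$. Thus (11) is $\gtrsim\delta^2\gtrsim N^{-2/3}$. ∎

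The remaining term persists even with unlimited unlabeled data. In particular, the order in Theorem 5 cannot be improved by any label-free formula.

**Theorem 11.** *For all $N,M\ge2$, we have $\mathcal R(N,M)\ge(480M)^{-2}$.*

*Proof.* Let $s(x)=1$ for $x>1/2$ and $s(x)=-1$ otherwise. In model 0, every kernel is $1+\frac14s(u)s(r)$. In model 1, replace the first kernel by $1+(u-\frac12)s(r)$. Both models belong to $\mathcal P_2$.

Write $u=\frac12+\frac14s(u)+z(u)$. Given $s(U)$, the variable $z(U)$ is uniform on $(-\frac14,\frac14)$. Hence $(s(U),R)$ has the same law in both models.

The consensus function of model 0 depends only on $s(u)$, and that of model 1 exceeds it by $z(u)/(4M)$. So $h_1^*-h_0^*=E_1[z(U)\mid R]/(4M)$. Bayes' formula gives
$$E_1[z(U)\mid s(U),R]=\frac{s(R_1)}{48\big(1+\frac14s(U)s(R_1)\big)} .$$
This has the sign of $s(R_1)$ and absolute value at least $1/60$. Therefore $|h_1^*-h_0^*|\ge1/(240M)$ everywhere. The data have the same law in the two models, so every estimate has regret at least $(480M)^{-2}$ in one of them. ∎

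## 5. Examples

### 5.1 Weighted Averages of Ranks

Let every kernel be $1+(u-\frac12)s(r)$, so that $\operatorname{Var}\theta(U)=1/192$. Consider an ensemble $b+\sum_iw_iR_i$, with coefficients chosen with full knowledge of the model, and put $w=\sum_iw_i$.

The Bayes ensemble depends only on the signs $s(R_i)$. Given these signs, the $R_i$ are independent with variance $1/48$. The regret is therefore at least $w^2/(48M)$. The conditional mean of the ensemble given $U$ is $b+w\theta(U)$, so the regret is also at least $(1-w)^2/192-1/(4M)$.

Use the first bound when $w\ge1/2$ and the second otherwise. For $M\ge200$, every weighted average has regret at least $1/(192M)$. In the worst case, optimizing the weights does not improve on the order of the WOC ensemble.

### 5.2 The Scale of the Response

In the two models of Theorem 11, the functions $E[U\mid R]$ differ by at least $1/60$ everywhere, for every $M$. No label-free method can therefore have uniformly vanishing regret for the quantile $U$ itself. The reason is that a distinction seen by only one regressor cannot be told apart from that regressor's noise. On the consensus scale, such a distinction has size of order $1/M$.

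## 6. Conclusions

We have determined, up to logarithmic factors, how well conditionally independent ranked predictions of a continuous response can be aggregated. For $M\le N\le M^{3/2}$, the plain average is minimax optimal in order, even among methods with labels. Beyond that point, a nonlinear ensemble fitted to unlabeled ranks approaches the Bayes ensemble at the supervised rate $N^{-2/3}$. Near $N=M^3$ its regret reaches $M^{-2}$, which is the exact order of the cost of having no labels.

Several questions remain. Algorithm 1 needs a bound $\Lambda$ and searches an exponentially large family, and we do not know whether a polynomial time method attains the same rate. We have not determined the correct power of the logarithm. Finally, Theorem 5 holds without bounds on the densities, and it would be useful to remove those bounds from the finite sample result as well.
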